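\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{braket,dsfont,cite}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\leqt}[1]{\stackrel{\text{#1}}{\leq}}
\newcommand{\geqt}[1]{\stackrel{\text{#1}}{\geq}}
\newcommand{\eqt}[1]{\stackrel{\text{#1}}{=}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}

\title{A Short Proof of the Lower Bounds for Learning Quantum Channels in Diamond Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
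\maketitle
\vspace{-8ex}

\begin{abstract}
We give a short, elementary proof of the lower bounds of Oufkir and Girardi for learning, within diamond distance $\eps$, a channel from dimension $d_A$ to dimension $d_B$ of Choi rank at most $r$. It yields the bounds in their sharp form, with no logarithmic loss: $\Omega(d_Ad_Br/\eps)$ queries if $d_A=rd_B$, and $\Omega(d_Ad_Br/\eps^2)$ queries if $d_A\le rd_B/2$. The idea is to run the learning algorithm on matrices that are not isometries and to apply the mean value property of polynomials. One inequality and one ensemble, built from sign matrices, cover both regimes.
\end{abstract}

\section{Introduction}\label{sec:intro}

The algorithms of \cite{MB,CYZ} learn any channel from dimension $d_A$ to dimension $d_B$ of Choi rank at most $r$, within diamond distance $\eps$, from
\begin{equation}
N=O\left(\frac{d_Ad_Br}{\eps^2}\right)
\end{equation}
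queries. In the other direction, following the constant-error bound $\Omega(d_Ad_Br)$ of \cite{GMZFL}, Oufkir and Girardi \cite[Theorem 4]{OG} showed that for $\eps<10^{-4}$ and $d_Ad_Br\ge 2500$ every coherent algorithm needs
\begin{equation}\label{eq:OG}
N=\begin{cases}
\Omega\left(\frac{d_Ad_Br}{\eps\log(d_Br/\eps)}\right)&\text{if } d_A=rd_B,\\[1ex]
\Omega\left(\frac{d_Ad_Br}{\eps^2\log(d_Br/\eps)}\right)&\text{if } d_A\le rd_B/2.
\end{cases}
\end{equation}
The logarithm was removed by Chen, Zhang and Yu \cite{CZY} in the second case, and by Chen, Girardi, Oufkir, Yu and Zhang \cite{CGOYZ} in both. For unitary channels the sharp bound goes back to \cite{HKOT}. The resulting bounds are optimal \cite{MB,CYZ,HLY}, and the range between the two cases has since been settled as well \cite{CGOYZ,CO}.

Our contribution is a simpler proof of these known bounds. It gives (see Theorem~\ref{thm:main})
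\begin{equation}\label{eq:sharp}
N=\begin{cases}
\Omega\left(d_Ad_Br/\eps\right)&\text{if } d_A\le rd_B,\\[0.5ex]
\Omega\left(d_Ad_Br/\eps^2\right)&\text{if } d_A\le r\lceil d_B/2\rceil,
\end{cases}
\end{equation}
for all $\eps\le10^{-4}$, without assuming that the dimensions are large. In particular, it implies \eqref{eq:OG}.

Like its predecessors, the proof has two steps. The first shows that the members of a large ensemble of nearby isometries are hard to tell apart. In \cite{OG} this step uses Fano's inequality, Holevo's theorem and the continuity of conditional entropy, with a second entropy computation for the rate $1/\eps^2$. In \cite{CZY,CGOYZ} it uses quantum combs: the $N$-th tensor power of the isometry is split into sectors, in a way that depends on the regime, and the sectors are Haar averaged and weighted one by one. We use instead that the final state of the algorithm is a polynomial in the queried matrix. It therefore equals its own average over a ball around that matrix. The balls around all members of the ensemble fit inside one slightly larger ball, and comparing two volumes gives the bound (Theorem~\ref{thm:general}).

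The second step constructs the ensemble. The constructions of \cite{OG,CGOYZ} are Haar random and differ between the regimes, while \cite{CZY} imports one from \cite{OG}. Their analysis requires Lipschitz estimates, second and fourth Haar moments, and concentration on the unitary group. Here one family of rotations, indexed by sign matrices, serves both regimes, and the only probabilistic tool is Hoeffding's inequality.

Several ideas are borrowed. From \cite{OG} we take the two-step plan, the use of a central channel with orthogonal Kraus operators of balanced norms, and the detection of the perturbation in an off-diagonal block of the output. Viewing amplitudes as polynomials is the polynomial method \cite{BBCMW}, applied to channels at constant error in \cite{GMZFL}. Dominating every hypothesis by a multiple of one common average is the comparison method of \cite{HHHH,BMQ}, which also underlies \cite{HKOT,CZY,CGOYZ,CO}. Packings by sign matrices are standard in statistics (e.g., \cite{DPBW}). What is new, to our knowledge, is to take the average over a solid ball of matrices that are not isometries, where the domination is immediate, and to treat both regimes with a single ensemble.

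The rest of this section fixes conventions. Section~\ref{sec:general} contains the mean value argument. Section~\ref{sec:sharp} defines the ensemble and deduces \eqref{eq:sharp}. Two short appendices verify the properties of the ensemble.

\subsection{Notation}

The input, output and environment spaces $\cH_A$, $\cH_B$ and $\cH_E$ have dimensions $d_A$, $d_B$ and $r$. We denote the operator, trace and Hilbert--Schmidt norms by $\|\cdot\|_\op$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Logarithms are natural, and $[M]=\{1,\dots,M\}$. We always assume
\begin{equation}\label{eq:feasible}
d_B\ge2,\qquad d_A/d_B\le r\le d_Ad_B.
\end{equation}
These conditions are implicit in \eqref{eq:OG}. If $d_B=1$ there is only one channel, and the Choi rank of every channel lies between $d_A/d_B$ and $d_Ad_B$.

\subsection{Channels, dilations and reshaping}

The channels of Choi rank at most $r$ are exactly the maps $\Tr_E[V\,\cdot\,V^\dagger]$, where $V:\cH_A\to\cH_B\otimes\cH_E$ is an isometry, called a \emph{dilation}. The \emph{diamond distance} $\|\Phi-\Phi'\|_\diamond$ is the supremum of $\|(\mathrm{Id}\otimes(\Phi-\Phi'))(\rho)\|_1$ over the states $\rho$ of a reference system and the input.

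Given $X=\sum_{l=1}^k X_l\otimes\ket{l}:\C^a\to\cH_B\otimes\C^k$, let $\widetilde X$ be the matrix whose $l$-th column is $\sum_{i=1}^a\ket{i}\otimes X_l\ket{i}$. It has the same entries as $X$, arranged differently. Let $\Psi_a=\frac1a\sum_{i,j=1}^a\ket{ii}\!\bra{jj}$ be the maximally entangled state, and regard $\C^k$ as a subspace of $\cH_E$. Comparing entries gives, for any two such maps $X$ and $Y$,
\begin{equation}\label{eq:reshape}
\Tr_E\big[X\Psi_aY^\dagger\big]=\frac1a\,\widetilde X\widetilde Y^\dagger,
\qquad
\big(\widetilde X^\dagger\widetilde X\big)_{ll'}=\Tr\big[X_l^\dagger X_{l'}\big].
\end{equation}
Here and below, the identity on the reference system is omitted.

\subsection{Ensembles around a centre}

Let $\eps,\eta>0$. We say that isometries $V_1,\dots,V_M:\cH_A\to\cH_B\otimes\cH_E$, with channels $\Phi_x=\Tr_E[V_x\,\cdot\,V_x^\dagger]$, form an \emph{$(\eps,\eta)$-ensemble} if, for some isometry $V_0$ between the same spaces,
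\begin{equation}\label{eq:ensemble}
\|\Phi_x-\Phi_y\|_\diamond>2\eps\quad\text{for all }x\ne y\text{ in }[M],
\qquad
\|V_0^\dagger V_x-\id\|_\op\le\eta\quad\text{for all }x\in[M].
\end{equation}
We call $V_0$ the \emph{centre}. The last norm is at most $\|V_x-V_0\|_\op$, the kind of distance used in \cite{OG}, but it can be quadratically smaller. This is why one theorem will give both rates.

\subsection{Coherent algorithms}

The model is that of \cite{OG}. A \emph{coherent algorithm} with $N$ queries starts from a state of $\cH_A$ and a memory of any size. It calls the unknown channel $\Phi$ a total of $N$ times. Between the calls it applies arbitrary channels $\cN_1,\dots,\cN_{N-1}$, each mapping the last output and the memory to the next input and the memory. A final measurement returns an estimate $\hat\Phi$. The algorithm \emph{$\eps$-learns} $\Phi$ if $\|\hat\Phi-\Phi\|_\diamond\le\eps$ with probability at least $2/3$.

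\section{A general lower bound from the mean value property}\label{sec:general}

\begin{thm}[General lower bound]\label{thm:general}
Let $V_1,\dots,V_M$ be an $(\eps,\eta)$-ensemble such that $\log(2M/3)\ge c\,d_Ad_Br$ for some $c\in(0,1]$. A coherent algorithm that $\eps$-learns each of $\Phi_1,\dots,\Phi_M$ makes
\begin{equation}
N\ge\frac{c^3}{324}\cdot\frac{d_Ad_Br}{\eta}
\end{equation}
queries.
\end{thm}

\begin{proof}
Set $n\coloneqq d_Ad_Br$ and $R\coloneqq3/c\ge1$. Round the estimate to the nearest channel of the ensemble. By \eqref{eq:ensemble}, this turns the final measurement into a POVM $\{P_x\}_{x\in[M]}$ that returns $x$ with probability at least $2/3$ when the unknown channel is $\Phi_x$.

Purify the initial state to a unit vector $\psi_0$, dilate each $\cN_j$ to an isometry $G_j$, and answer each query with a dilation $V$ that writes on a fresh copy of $\cH_E$. All later operations, including the POVM, act as the identity on the added registers. The final state is
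\begin{equation}
\psi(V)\coloneqq(V\otimes\id)\,G_{N-1}\,(V\otimes\id)\cdots G_1\,(V\otimes\id)\,\psi_0 .
\end{equation}
This formula makes sense for \emph{every} matrix $V\in\C^{rd_B\times d_A}\cong\C^n$. It is a polynomial in the entries of $V$, with no complex conjugates, and $\|\psi(V)\|\le\|V\|_\op^N$. The functions $p_x(V)\coloneqq\|P_x^{1/2}\psi(V)\|^2$ therefore satisfy
\begin{equation}\label{eq:px}
p_x(V_x)\ge\frac23,\qquad\sum_{x=1}^Mp_x(V)\le\|V\|_\op^{2N}.
\end{equation}

Consider the sets
\begin{equation}
\cB\coloneqq\Big\{\Delta\in\C^{rd_B\times d_A}:\ \|V_0^\dagger\Delta\|_\op\le\eta,\ \ \|\Delta\|_\op\le\sqrt{2\eta}\Big\},
\qquad
\cD\coloneqq V_0+(R+1)\cB .
\end{equation}
The set $\cB$ is the unit ball of a norm on $\C^n$. It contains each $V_x-V_0$, by \eqref{eq:ensemble} and the identity $(V_x-V_0)^\dagger(V_x-V_0)=(\id-V_0^\dagger V_x)+(\id-V_0^\dagger V_x)^\dagger$. Hence $V_x+R\cB\subseteq\cD$ for all $x$. Moreover, expanding $V^\dagger V$ shows that every $V\in\cD$ satisfies
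\begin{equation}\label{eq:growth}
\|V\|_\op^2\le1+2(R+1)\eta+2(R+1)^2\eta\le1+12R^2\eta .
\end{equation}

The mean value property states that $\psi(V_x)$ is the Lebesgue average of $\psi$ over $V_x+R\cB$. Indeed, for $j\ge1$ the part of $\psi(V_x+\Delta)$ that is homogeneous of degree $j$ in $\Delta$ averages to zero: the rotation $\Delta\mapsto\e^{i\pi/j}\Delta$ changes its sign, and preserves both $R\cB$ and the measure. Consequently,
\begin{equation}
\begin{aligned}
\frac{2M}{3}\le\sum_{x=1}^Mp_x(V_x)
&\leqt{(i)}\sum_{x=1}^M\frac1{\vol(R\cB)}\int_{V_x+R\cB}p_x(V)\,\mathrm dV\\
&\leqt{(ii)}\frac1{\vol(R\cB)}\int_{\cD}\,\sum_{x=1}^Mp_x(V)\,\mathrm dV\\
&\leqt{(iii)}\left(1+\frac1R\right)^{2n}\big(1+12R^2\eta\big)^N .
\end{aligned}
\end{equation}
Here (i) is Jensen's inequality for the convex function $\psi\mapsto\|P_x^{1/2}\psi\|^2$; (ii) holds because $p_x\ge0$ and $V_x+R\cB\subseteq\cD$; (iii) follows from \eqref{eq:px}, \eqref{eq:growth} and the scaling of volume in real dimension $2n$. Taking logarithms,
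\begin{equation}
cn\le\frac{2n}{R}+12R^2\eta N=\frac{2cn}3+\frac{108\,\eta N}{c^2},
\end{equation}
which rearranges to the claim.
\end{proof}

It remains to find an ensemble of size $\exp(\Omega(d_Ad_Br))$ with $\eta=O(\eps)$, and with $\eta=O(\eps^2)$ when $d_A\le r\lceil d_B/2\rceil$.

\section{Sharp lower bounds}\label{sec:sharp}

Split $\cH_B=B_0\oplus B_1$, with $\dim B_0=\lceil d_B/2\rceil$ and $b\coloneqq\dim B_1=\lfloor d_B/2\rfloor$. The centre will send at least half of the input dimensions into $B_0\otimes\cH_E$. Each member of the ensemble will then rotate slightly towards $B_1\otimes\cH_E$.

\medskip
\noindent\textbf{The centre.}
Let $\lambda\coloneqq\max\{d_A/r,\,r/d_A\}$ and $s\coloneqq\lceil\lambda/2\rceil$. By \eqref{eq:feasible} we have $1\le\lambda\le d_B$, so $\lambda/2\le s\le\lambda$ and $s\le\dim B_0\le2b$. Choose a channel from $\C^a$ to $\C^s$, with Kraus operators $K_1,\dots,K_k$, as follows.
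\begin{itemize}
\item If $d_A\ge r$, set $k=r$ and $a=sk\in[d_A/2,d_A]$. Take the partial trace on $\C^a=\C^s\otimes\C^k$, with Kraus operators $\id_s\otimes\bra{l}$ for $l\in[k]$.
\item If $d_A<r$, set $a=d_A$ and $k=sa\in[r/2,r]$. Take the completely depolarising channel, with Kraus operators $s^{-1/2}\ket{j}\!\bra{i}$ for $j\in[s]$ and $i\in[a]$.
\end{itemize}
In both cases we can regard $\C^a\subseteq\cH_A$, $\C^s\subseteq B_0$ and $\C^k\subseteq\cH_E$. Since $s\le2b$ and $b\ge d_B/3$,
\begin{equation}\label{eq:dims}
a\le2bk,\qquad k\le2ab,\qquad m\coloneqq abk\ge d_Ad_Br/6 .
\end{equation}
In both cases we also have $\Tr[K_l^\dagger K_{l'}]=\frac ak\delta_{l,l'}$. By \eqref{eq:reshape}, the isometry $W\coloneqq\sum_lK_l\otimes\ket{l}$ from $\C^a$ to $B_0\otimes\C^k$ thus satisfies
\begin{equation}\label{eq:flat}
\widetilde W^\dagger\widetilde W=\frac ak\,\id_k .
\end{equation}
Extend $W$ to an isometry $V_0:\cH_A\to\cH_B\otimes\cH_E$. If $d_A\le r\lceil d_B/2\rceil=\dim(B_0\otimes\cH_E)$, choose an extension with range in $B_0\otimes\cH_E$. This choice is the only difference between the two regimes.

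\medskip
\noindent\textbf{The directions.}
A \emph{sign matrix} is a matrix with entries $\pm1$. We view a $bk\times a$ sign matrix $S$ as a map $\C^a\to B_1\otimes\C^k$. Apart from zero rows, $\widetilde S$ is then an $ab\times k$ sign matrix.

\begin{lemma}\label{lem:signs}
There are $M\ge\max\{2,\frac12\e^{m/8}\}$ sign matrices $S_1,\dots,S_M$ of size $bk\times a$ such that, for all $x\ne y$,
\begin{equation}\label{eq:signs}
\|S_x\|_\op\le9\sqrt{bk},\qquad\|\widetilde S_x\|_\op\le9\sqrt{ab},\qquad\|S_x-S_y\|_2^2\ge m .
\end{equation}
\end{lemma}

This follows from the Gilbert--Varshamov argument, given in Appendix~\ref{app:signs}.

\medskip
\noindent\textbf{The ensemble.}
Fix $0<t\le1/50$ and define
\begin{equation}
T_x\coloneqq\frac{t}{9\sqrt{bk}}\,S_xW^\dagger:\ B_0\otimes\cH_E\to B_1\otimes\cH_E,
\end{equation}
so that $\|T_x\|_\op\le t$. In block form with respect to $(B_0\otimes\cH_E)\oplus(B_1\otimes\cH_E)$, let
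\begin{equation}\label{eq:Vx}
U_x\coloneqq\begin{pmatrix}(\id-T_x^\dagger T_x)^{1/2}&-T_x^\dagger\\[0.5ex] T_x&(\id-T_xT_x^\dagger)^{1/2}\end{pmatrix},
\qquad V_x\coloneqq U_xV_0 .
\end{equation}
The matrix $U_x$ is the usual unitary dilation of a contraction \cite{Halmos}. In bases of singular vectors of $T_x$, it is a direct sum of plane rotations and an identity. Hence each $V_x$ is an isometry.

\begin{lemma}\label{lem:ensemble}
The isometries \eqref{eq:Vx} and their channels $\Phi_x$ have the following properties.
\begin{itemize}
\item[(a)] $\|V_0^\dagger V_x-\id\|_\op\le2t$ for all $x$. If $d_A\le r\lceil d_B/2\rceil$, the bound improves to $t^2$.
\item[(b)] $\|\Phi_x-\Phi_y\|_\diamond>t/100$ for all $x\ne y$.
\end{itemize}
\end{lemma}

The proof is a direct computation, given in Appendix~\ref{app:ensemble}. Combining the two lemmas with Theorem~\ref{thm:general} yields the main result.

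\begin{tcolorbox}[colback=blue!4,colframe=blue!50!black]
\begin{thm}[Sharp lower bound for channel learning]\label{thm:main}
Let $0<\eps\le10^{-4}$ and let $d_A,d_B,r$ satisfy \eqref{eq:feasible}. If a coherent algorithm with $N$ queries $\eps$-learns every channel from $\cH_A$ to $\cH_B$ of Choi rank at most $r$, then
\begin{equation}
N=\Omega\left(\frac{d_Ad_Br}{\eps}\right).
\end{equation}
This holds in particular when $d_A=rd_B$. If $d_A\le r\lceil d_B/2\rceil$, and in particular if $d_A\le rd_B/2$, then
\begin{equation}
N=\Omega\left(\frac{d_Ad_Br}{\eps^2}\right).
\end{equation}
The implied constants are universal.
\end{thm}
\end{tcolorbox}

\begin{proof}
Take $t=200\eps\le1/50$. By Lemma~\ref{lem:ensemble}, the isometries \eqref{eq:Vx} form an $(\eps,\eta)$-ensemble with $\eta=400\eps$, and with $\eta=(200\eps)^2$ if $d_A\le r\lceil d_B/2\rceil$. Since $M\ge2$, Lemma~\ref{lem:signs} gives $(2M/3)^5\ge2M\ge\e^{m/8}$. By \eqref{eq:dims},
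\begin{equation}
\log(2M/3)\ge m/40\ge d_Ad_Br/240 .
\end{equation}
Theorem~\ref{thm:general} with $c=1/240$ now gives both bounds.
\end{proof}

\section{Conclusion}

Both lower bounds of \cite{OG}, without their logarithmic factors, follow from one comparison of volumes applied to one ensemble. The dependence on $\eps$ is governed by $\|V_0^\dagger V_x-\id\|_\op$. This quantity is at most linear in the angle of rotation, and it is quadratic when there is room to rotate orthogonally to the range of $V_0$.

For $r\lceil d_B/2\rceil<d_A<rd_B$, a range not covered by \eqref{eq:OG}, our ensemble gives only the rate $1/\eps$, whereas the true rate is $1/\eps^2$ \cite{CGOYZ,CO}. Close to $d_A=rd_B$, the proof of the optimal bound in \cite{CO} uses Schur--Weyl duality. We do not know whether a mean value argument can replace it.

\appendix

\section{Existence of the sign matrices}\label{app:signs}

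We prove Lemma~\ref{lem:signs} from two textbook facts \cite[Theorem 2.2.2 and Corollary 4.2.13]{Vershynin}.
\begin{itemize}
\item \emph{Hoeffding's inequality.} For independent uniform signs $\sigma_i$, a real unit vector $w$ and $h\ge0$, we have $\mathbb P\left(\sum_iw_i\sigma_i\ge h\right)\le\e^{-h^2/2}$.
\item \emph{Nets.} The unit sphere of $\mathbb R^p$ contains a $\frac14$-net of at most $9^p$ points.
\end{itemize}

We start with the standard norm estimate \cite[Section 4.4]{Vershynin}. Let $Z$ be a uniformly random $p\times q$ sign matrix, and fix such nets in $\mathbb R^p$ and $\mathbb R^q$. Approximating the top singular vectors of $Z$ by net points $u,v$ gives $u^{\mathsf T}Zv\ge\frac12\|Z\|_\op$. For each fixed pair $u,v$, the numbers $u_iv_j$ form a unit vector. Hoeffding's inequality and a union bound over the nets therefore give
\begin{equation}
\mathbb P\left(\|Z\|_\op>5\sqrt{p+q}\right)\le\big(9\,\e^{-25/8}\big)^{p+q}\le2^{-(p+q)}\le\frac14 .
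\end{equation}
Call a $bk\times a$ sign matrix \emph{good} if it satisfies the two operator norm bounds in \eqref{eq:signs}. By \eqref{eq:dims} we have $bk+a\le3bk$ and $ab+k\le3ab$. Since $5\sqrt3<9$, the estimate applied to $S$ and to $\widetilde S$ shows that at least half of all sign matrices $S$ are good.

If $S$ is good, then so is $-S$, and $\|S-(-S)\|_2^2=4m$. Extend such a pair to a maximal family $S_1,\dots,S_M$ of good matrices with $\|S_x-S_y\|_2^2\ge m$ for all $x\ne y$. Then $M\ge2$. By maximality, every good $S$ satisfies $\|S-S_x\|_2^2<m$ for some $x$, or equivalently $\Tr[S_x^{\mathsf T}S]>m/2$. For fixed $x$, Hoeffding's inequality with $h=\sqrt m/2$ shows that at most a fraction $\e^{-m/8}$ of all sign matrices have this property. Hence $M\e^{-m/8}\ge1/2$. \qed

\section{Proof of Lemma~\ref{lem:ensemble}}\label{app:ensemble}

\subsection{Closeness to the centre}

Write $C_x\coloneqq(\id-T_x^\dagger T_x)^{1/2}$. The block diagonal part of $U_x-\id$ has norm at most $1-\sqrt{1-t^2}\le t^2$, and its off-diagonal part has norm at most $t$. Thus $V_0^\dagger V_x-\id=V_0^\dagger(U_x-\id)V_0$ has norm at most $t+t^2\le2t$. If $d_A\le r\lceil d_B/2\rceil$, the range of $V_0$ lies in $B_0\otimes\cH_E$. Then only the block $C_x-\id$ contributes, and the norm is at most $t^2$. This proves (a).

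\subsection{Separation of the channels}

Feed $\Psi_a$ into the channel, and let $\rho_x\coloneqq(\mathrm{Id}\otimes\Phi_x)(\Psi_a)$. On $\C^a$, the isometry $V_x$ has components $C_xW$ in $B_0\otimes\cH_E$ and $T_xW$ in $B_1\otimes\cH_E$. The $(B_1,B_0)$ block of $\rho_x$ is therefore
\begin{equation}
F_x\coloneqq\Tr_E\big[T_xW\Psi_aW^\dagger C_x\big].
\end{equation}
The partial trace does not increase the trace norm. So replacing $C_x$ by $\id$ changes $F_x$ by at most $\|T_x\|_\op\|C_x-\id\|_\op\le t^3$ in trace norm. Since $T_xW=\frac{t}{9\sqrt{bk}}S_x$, we obtain for $x\ne y$
\begin{equation}
\begin{aligned}
\|F_x-F_y\|_1+2t^3
&\geqt{(i)}\frac{t}{9a\sqrt{bk}}\,\big\|(\widetilde S_x-\widetilde S_y)\widetilde W^\dagger\big\|_1
\eqt{(ii)}\frac{t}{9k\sqrt{ab}}\,\big\|\widetilde S_x-\widetilde S_y\big\|_1\\
&\geqt{(iii)}\frac{t}{9k\sqrt{ab}}\cdot\frac{abk}{18\sqrt{ab}}=\frac t{162}.
\end{aligned}
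\end{equation}
Here (i) uses \eqref{eq:reshape}; (ii) holds because $\sqrt{k/a}\,\widetilde W$ is an isometry by \eqref{eq:flat}; (iii) combines \eqref{eq:signs} with the inequality $\|Z\|_1\ge\|Z\|_2^2/\|Z\|_\op$.

Finally, let $Q$ equal $\id$ on $B_0$ and $-\id$ on $B_1$, and let $H\coloneqq\rho_x-\rho_y$. The operator $\frac12(H-QHQ)$ consists of the off-diagonal blocks $F_x-F_y$ and $(F_x-F_y)^\dagger$. Its trace norm equals $2\|F_x-F_y\|_1$ and is at most $\|H\|_1$. As $t\le1/50$,
\begin{equation}
\|\Phi_x-\Phi_y\|_\diamond\ge\|H\|_1\ge t\left(\frac1{81}-4t^2\right)\ge t\left(\frac1{81}-\frac1{625}\right)>\frac t{100}.
\end{equation}
This proves (b). \qed

\end{document}
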